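# A Short Proof of the Fixed-Point Characterisation of Extremal Distributions under Partition Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salako and Muhammad recently characterised, by fixed-point conditions, the distributions that minimise a ratio of expectations when the masses of a finite partition are prescribed. Their proof starts from a finite-support reduction and passes through analytic, continuous and piecewise continuous objectives to uniform limits. This note proves all four cases at once. Each cell is replaced by the closure of the graph of the two integrands over it. The ratio then has a minimiser. Varying one coordinate of the minimiser gives the fixed-point inequality, and integrating that inequality proves optimality among all admissible distributions. This argument needs no reduction theorem and no approximation, and it gives necessary and sufficient fixed-point conditions for arbitrary bounded Borel integrands.

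## 1. Introduction

Worst-case inference under a partly specified prior leads to the following problem. Split $K:=[0,1]^d$ into non-empty Borel cells $K_1,\ldots,K_n$, and fix masses $p_i>0$ with sum $1$. Let $\mathcal D$ be the set of *feasible* priors, that is, Borel probability measures on $K$ with $\mathbb P(K_i)=p_i$ for all $i$. Suppose that $f,g:K\to[0,\infty)$ are integrable under every feasible prior, and that $c:=p_j\inf_{K_j}g>0$ for some $j$. One seeks

$$
\phi^*:=\inf_{\mathbb P\in\mathcal D}J(\mathbb P),\qquad J(\mathbb P):=\frac{\mathbb E_{\mathbb P}[f]}{\mathbb E_{\mathbb P}[g]},\tag{1}
$$

together with an *extremal prior*: a weak limit of feasible priors along which $J\to\phi^*$.

Problem (1) is classical in robust Bayesian analysis. It reduces to priors with one atom per cell (see Moreno and Cano (1991)), and its value can be found by linearisation (see Lavine (1991), Walley (1991), Wasserman et al. (1993)). Salako and Muhammad (2026), cited below as [SM], locate the atoms of extremal priors by two fixed-point conditions of the kind used in fractional programming (see Jagannathan (1966), Dinkelbach (1967)). This is their main result. They state it for four nested classes of $f,g$, as Theorems 2.9, 2.11, 2.13 and 2.15, and prove it over six appendices.

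The present note does three things: **i)** it proves one fixed-point theorem for all $f,g$ allowed in (1), using only Euclidean compactness and monotonicity of the integral; **ii)** it recovers the four theorems of [SM], including their differential, approximation and convergence assertions; and **iii)** it extends the fixed-point conditions to the largest of the four classes, for which [SM] obtain extremal priors only as limits. One selection rule in the statement of [SM, Theorem 2.13] has to be read as it is used in their proof.

Section 2 contains the results. Subsection 2.1 sets up a compact problem, Subsection 2.2 solves it, and Subsection 2.3 matches the conclusions with those of [SM]. Section 3 gives two examples, and Section 4 discusses attainment and scope. All proofs are in the appendices.

## 2. Methodology

The method is to record, beside each support location, the values of $f$ and $g$ that it carries. A limit of such records retains these values even where $f$ and $g$ are discontinuous.

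**Definition 2.1** (*Lifted Dinkelbach difference*). Put $\gamma(x):=(x,f(x),g(x))$ for $x\in K$. For $\varphi\in\mathbb R$ and $(x,a,b)\in K\times\mathbb R^2$, put $H_\varphi(x,a,b):=a-\varphi b$. The usual Dinkelbach difference is $h_\varphi:=H_\varphi\circ\gamma=f-\varphi g$.

### 2.1. A Compact Formulation of (1)

Define
$$
G_i:=\overline{\gamma(K_i)}\subseteq\mathbb R^{d+2},\qquad G:=G_1\times\cdots\times G_n .
$$
For $\mathbf z\in G$ with coordinates $z_i=(x_i,a_i,b_i)$, call $\mathbf x=(x_1,\ldots,x_n)$ the *location* of $\mathbf z$, and set
$$
R(\mathbf z):=\frac{\sum_i p_ia_i}{\sum_i p_ib_i}.
$$
For $\mathbf x\in K^n$, write $\mathbb P_{\mathbf x}:=\sum_ip_i\delta_{x_i}$. This prior is feasible when $\mathbf x\in\prod_iK_i$.

**Proposition 2.2** (Compactness). *The functions $f,g$ are bounded, $G$ is compact, and $R$ is continuous on $G$. If $\mathbf z\in G$ has location $\mathbf x$, there are $\mathbf y^k\in\prod_iK_i$ with $\mathbf y^k\to\mathbf x$ and $J(\mathbb P_{\mathbf y^k})\to R(\mathbf z)$. In particular, $R\geqslant\phi^*$ on $G$.*

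*Proof.* See Appendix A. ∎

Call $\mathbf x$ an *extremal tuple* if there are $\mathbf y^k\in\prod_iK_i$ with
$$
\mathbf y^k\to\mathbf x,\qquad J(\mathbb P_{\mathbf y^k})\to\phi^*.\tag{2}
$$
Convergence of tuples implies weak convergence of their priors, since $\sum_ip_i\psi(y_i^k)\to\sum_ip_i\psi(x_i)$ for continuous $\psi$. So an extremal tuple has $x_i\in\overline K_i$, and $\mathbb P_{\mathbf x}$ is an extremal prior.

### 2.2. Solutions to Problem (1)

A *fixed point* is a pair $(\varphi,\mathbf z)\in\mathbb R\times G$ satisfying
$$
\text{(E1)}\quad z_i\in\operatorname*{argmin}_{G_i}H_\varphi\quad(i=1,\ldots,n),\qquad\qquad\text{(E2)}\quad\varphi=R(\mathbf z).
$$

**Theorem 2.3** (Arbitrary $f,g$). *In Problem (1):*

1. *Fixed points exist, and $(\varphi,\mathbf z)$ is one if and only if $\varphi=R(\mathbf z)=\phi^*$.*
2. *The extremal tuples are exactly the locations of fixed points.*

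*Consequently, there is an extremal prior $\sum_ip_i\delta_{x_i^*}$ with $x_i^*\in\overline K_i$, and*
$$
\phi^*=\min_GR=\inf_{\mathbf y\in\prod_iK_i}J(\mathbb P_{\mathbf y}).\tag{3}
$$

*Proof.* See Appendix B. ∎

**Remarks:** The first two steps of the proof adapt the two halves of the optimality criterion of Jagannathan (1966) and Dinkelbach (1967). Working with the image of the integrands is familiar from moment theory (see Kemperman (1968)). As [SM] point out, analogues of (E1) and (E2) occur in Liseo et al. (1996) and Wasserman et al. (1993).

The simplification comes from how these ideas are combined. The existing route first reduces (1) to atomic priors and then applies Dinkelbach's criterion to the reduced problem. The reduction is Theorem 1 of Moreno and Cano (1991); in [SM] it follows from Richter's theorem and a pruning argument. Here the sufficiency half of the criterion is applied to an arbitrary feasible prior, so the reduction (3) comes out as a by-product. Closing the graphs then removes the separate arguments for the four function classes, including the optimisation over masses of subcells.

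Linearisation offers another route to the value. It identifies $\phi^*$ as the root of $\varphi\mapsto\sum_ip_i\inf_{K_i}h_\varphi$ (see also Cozman (1999) and Krak et al. (2017, Section 5.1)). Those infima need not be attained, so locating the mass takes a further argument. Appendix B obtains the value and the locations together, without studying this function.

Regularity of $f$ and $g$ now serves only to describe the sets $G_i$.

**Corollary 2.4** (Continuous and analytic $f,g$). *Let $f,g$ be continuous, and put $\Phi(\mathbf x):=\sum_ip_if(x_i)/\sum_ip_ig(x_i)$ on $\prod_i\overline K_i$. Then $\min\Phi=\phi^*$, and the following are equivalent for $\mathbf x^*\in\prod_i\overline K_i$:*

- *$\mathbf x^*$ is extremal;*
- *$\mathbf x^*$ minimises $\Phi$;*
- *with $\varphi=\Phi(\mathbf x^*)$, each $x_i^*$ minimises $h_\varphi$ on $\overline K_i$.*

*Suppose also that $f,g$ are analytic, or merely $C^2$, near $K$. Let $\mathbf x^*$ be extremal and put $h:=h_{\phi^*}$.*

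1. *If $x_i^*\in\operatorname{int}\overline K_i$, then $\nabla h(x_i^*)=0$ and $\nabla^2h(x_i^*)\succeq0$.*
2. *If $\overline K_i$ is convex, then $\nabla h(x_i^*)\cdot(y-x_i^*)\geqslant0$ for all $y\in\overline K_i$. That is, $-\nabla h(x_i^*)$ lies in the outward normal cone at $x_i^*$.*
3. *Suppose that, for a neighbourhood $U$ of $x_i^*$, the set $M:=\{x\in U\cap\overline K_i:h(x)=h(x_i^*)\}$ is a $C^2$ embedded submanifold inside $\operatorname{int}\overline K_i$. Then $\nabla h(x)=0$ and $T_xM\subseteq\ker\nabla^2h(x)$ for all $x\in M$. If the Hessian is non-degenerate on the normal space (the Morse–Bott case), it is positive definite there and its kernel is $T_xM$.*

*Proof.* See Appendix C. ∎

**Corollary 2.5** (Piecewise continuous $f,g$). *Let each $K_i$ be partitioned into finitely many non-empty Borel pieces $A_{i\ell}$. Suppose the restrictions of $f,g$ to $A_{i\ell}$ have continuous extensions $f_{i\ell},g_{i\ell}$ to $\overline A_{i\ell}$.*

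1. *The following system has a solution:*
$$
(\ell_i,x_i^*)\in\operatorname*{argmin}_{(\ell,x):\,x\in\overline A_{i\ell}}\bigl(f_{i\ell}(x)-\varphi g_{i\ell}(x)\bigr)\quad(i=1,\ldots,n),\qquad
\varphi=\frac{\sum_ip_if_{i\ell_i}(x_i^*)}{\sum_ip_ig_{i\ell_i}(x_i^*)}.\tag{4}
$$
*Every solution has $\varphi=\phi^*$, and the tuples $\mathbf x^*$ occurring in solutions are exactly the extremal tuples.*
2. *Let $x_0$ minimise $f_{i\ell}-\phi^*g_{i\ell}$ on $\overline A_{i\ell}$. There are polynomials $u_m,v_m$, non-negative on $\overline A_{i\ell}$ and converging uniformly there to $f_{i\ell},g_{i\ell}$, such that $x_0$ minimises every $u_m-\phi^*v_m$ on $\overline A_{i\ell}$.*

*Proof.* See Appendix D. ∎

**Corollary 2.6** (Uniform limits). *Let $f_m,g_m$ be non-negative bounded Borel functions with $\varepsilon_m:=\max\{\|f_m-f\|_\infty,\|g_m-g\|_\infty\}\to0$. Discard the finitely many $m$ with $\varepsilon_m\geqslant c$. Then $(f_m,g_m)$ satisfies the assumptions of (1), and its value $\phi_m^*$ obeys*
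$$
|\phi_m^*-\phi^*|\leqslant\eta_m:=\frac{\varepsilon_m(1+\|f\|_\infty/c)}{c-\varepsilon_m}\longrightarrow0.
$$
*If $\mathbf x^m$ is an extremal tuple for $(f_m,g_m)$, then $\{\mathbf x^m\}$ has convergent subsequences. The limit $\mathbf x^*$ of any such subsequence is extremal for $(f,g)$, and $\mathbb P_{\mathbf x^m}\Rightarrow\mathbb P_{\mathbf x^*}$ along it.*

*Proof.* See Appendix E. ∎

### 2.3. Recovering the Four Theorems of [SM]

**Analytic case (Theorem 2.9).** This is Corollary 2.4. The feasible approximating priors are supplied by (2).

**Continuous case (Theorem 2.11).** Non-negative analytic approximants $f_m,g_m$ exist by the Weierstrass theorem, as recalled in Appendix D. By Corollary 2.4, the minimisers of their discrete objectives are extremal tuples. Corollary 2.6 gives convergence of the values and subsequential weak convergence of the priors. By Corollary 2.4 again, each accumulation point minimises $\Phi$ and satisfies both fixed-point conditions.

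**Piecewise continuous case (Theorem 2.13).** Apply Corollary 2.5, counting each non-empty discontinuity set $D_i$ of [SM] as one more piece. Their refined problem ranges over feasible priors with at most one atom per piece and no other mass. This class contains every $\mathbb P_{\mathbf y}$ with $\mathbf y\in\prod_iK_i$. Hence its infimum is $\phi^*$ by (3), and it contains the priors in (2).

System (4) gives their (E1) and (E2), with the values at $x_i^*$ taken from a minimising piece (see Subsection 3.2). Their last assertion, $M_i(\phi^*)=\mathcal C_i(\phi^*)$, says that every minimiser on a closed piece is a subsequential limit of minimisers for analytic approximants. Part 2 of the corollary achieves this with a constant sequence.

**Uniform-limit case (Theorem 2.15).** The existence claim is Theorem 2.3. For their part (ii), intersect the pieces of $f_m$ with those of $g_m$ and restrict the extensions; Corollary 2.5 then applies to $(f_m,g_m)$. Parts (i) and (iii) are Corollary 2.6. Part (iv) is (2) for the limiting tuple.

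## 3. Applications

### 3.1. An Objective With an Oscillatory Discontinuity

Take $K_1=\{0\}$, $K_2=(0,1]$ and $p_1=p_2=\frac12$. Let $f(0)=g(0)=3$ and
$$
f(x)=2+x+\cos(1/x),\qquad g(x)=2+\sin(1/x)\qquad(x>0).
$$
Over $x=0$, the set $G_2$ contains the whole circle $\{(0,2+\cos\theta,2+\sin\theta)\}$. A piecewise continuous pair has only finitely many points over each location, by (6) below, so this pair is outside the piecewise class.

Put $z_1=(0,3,3)$ and $z_2=(0,\frac65,\frac{13}5)$, which lies on that circle. Then $R(\mathbf z)=\frac{21}{28}=\frac34$. On $K_2$,
$$
h_{3/4}(x)=\tfrac12+x+\cos(1/x)-\tfrac34\sin(1/x)\geqslant x-\tfrac34 .
$$
Thus $H_{3/4}(x,a,b)\geqslant x-\frac34$ on $G_2$, while $H_{3/4}(z_2)=-\frac34$. So $(\frac34,\mathbf z)$ is a fixed point, $\phi^*=\frac34$, and $(0,0)$ is the only extremal tuple. Its prior is $\delta_0$, although $f(0)/g(0)=1$. This is why (E2) uses the recorded values.

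### 3.2. Choosing the Piece at a Jump

The statement of [SM, Theorem 2.13] uses the extension from $D_i$ only at points that minimise the Dinkelbach difference on none of the other closed pieces. Taken literally, this rule can select the wrong values.

Let $n=d=1$, $g\equiv1$ and $f=\mathbf 1_{(0,1]}$, with pieces $(0,1]$ and $D_1=\{0\}$. Then $\phi^*=0$. Every point of $[0,1]$ minimises the constant extension from $(0,1]$, so the rule always assigns the value $1$ to $f$, and (E2) fails. The proof in [SM, Appendix K] works with a piece whose minimum is least. System (4) states that intended choice, and here it selects $D_1$.

## 4. Discussion: Attainment, Extensions, and Scope

The proof also shows when no limit is needed. Given a fixed point $(\phi^*,\mathbf z)$, put $s(x):=h_{\phi^*}(x)-H_{\phi^*}(z_i)$ for $x\in K_i$. Then $s\geqslant0$ and $\inf_{K_i}s=0$ by (E1), and (E2) gives
$$
J(\mathbb P)-\phi^*=\frac{\mathbb E_{\mathbb P}[s]}{\mathbb E_{\mathbb P}[g]}\qquad(\mathbb P\in\mathcal D).
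$$
So a feasible prior is optimal exactly when it is carried by the zeros of $s$. One exists exactly when $h_{\phi^*}$ attains its infimum on every cell.

Proposition 2.2, Theorem 2.3 and Corollary 2.6 use only that $K$ is a compact metric space. The further results of [SM] on moment, overlapping-set and marginal constraints, and their algorithms and applications, are separate from the four theorems and are not reproved here.

## References

Cozman, F. G. (1999). Calculation of posterior bounds given convex sets of prior probability measures and likelihood functions. *J. Comput. Graph. Statist.* 8, 824–838.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* 13, 492–498.

Jagannathan, R. (1966). On some properties of programming problems in parametric form pertaining to fractional programming. *Management Sci.* 12, 609–615.

Kemperman, J. H. B. (1968). The general moment problem, a geometric approach. *Ann. Math. Statist.* 39, 93–122.

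Krak, T., De Bock, J. and Siebes, A. (2017). Efficient computation of updated lower expectations for imprecise continuous-time hidden Markov chains. arXiv:1702.06791.

Lavine, M. (1991). Sensitivity in Bayesian statistics: the prior and the likelihood. *J. Amer. Statist. Assoc.* 86, 396–399.

Liseo, B., Moreno, E. and Salinetti, G. (1996). Bayesian robustness for classes of bidimensional priors with given marginals. In *Bayesian Robustness*, IMS Lecture Notes Monogr. Ser. 29, 101–118.

Moreno, E. and Cano, J. A. (1991). Robust Bayesian analysis with ε-contaminations partially known. *J. Roy. Statist. Soc. Ser. B* 53, 143–155.

[SM] Salako, K. and Muhammad, R. T. (2026). Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities.* Chapman and Hall.

Wasserman, L., Lavine, M. and Wolpert, R. L. (1993). Linearization of Bayesian robustness problems. *J. Statist. Plann. Inference* 37, 307–316.

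## Appendices

### A. Proof of Proposition 2.2

If $f+g$ were unbounded, some cell $K_i$ would contain points $y_k$ with $(f+g)(y_k)\geqslant2^k$ for $k\geqslant1$. Put mass $p_i2^{-k}$ at $y_k$, and put each other prescribed mass at a point of its cell. This feasible prior has $\mathbb E[f+g]=\infty$, contrary to assumption.

So each $G_i$ is closed and bounded, and $G$ is compact. The denominator of $R$ is at least $c$ on $\prod_i\gamma(K_i)$, hence on its closure $G$. Thus $R$ is continuous.

Given $\mathbf z\in G$, choose $y_i^k\in K_i$ with $\gamma(y_i^k)\to z_i$. Then $\mathbf y^k\to\mathbf x$ and
$$
\phi^*\leqslant J(\mathbb P_{\mathbf y^k})=R\bigl(\gamma(y_1^k),\ldots,\gamma(y_n^k)\bigr)\longrightarrow R(\mathbf z).\tag{5}
$$
∎

### B. Proof of Theorem 2.3

*Step 1: a minimiser of $R$ gives a fixed point.* By compactness, $R$ has a minimiser. Let $\mathbf z$ be any minimiser and put $\varphi:=R(\mathbf z)$, so that (E2) holds. Clearing the denominator in $R(\mathbf w)\geqslant\varphi$ gives
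$$
\sum_ip_iH_\varphi(w_i)\geqslant0=\sum_ip_iH_\varphi(z_i)\qquad(\mathbf w\in G).
$$
Let $\mathbf w$ differ from $\mathbf z$ in coordinate $i$ alone. Since $p_i>0$, we get $H_\varphi(w_i)\geqslant H_\varphi(z_i)$, which is (E1).

*Step 2: a fixed point has value $\phi^*$.* Let $(\varphi,\mathbf z)$ be a fixed point. By (E1), $f-\varphi g\geqslant H_\varphi(z_i)$ on $K_i$. Integrating against any $\mathbb P\in\mathcal D$ and using (E2),
$$
\mathbb E_{\mathbb P}[f]-\varphi\,\mathbb E_{\mathbb P}[g]\geqslant\sum_ip_iH_\varphi(z_i)=0 .
$$
Hence $\phi^*\geqslant\varphi=R(\mathbf z)\geqslant\phi^*$. Conversely, if $\varphi=R(\mathbf z)=\phi^*$, then $\mathbf z$ minimises $R$ and Step 1 applies. This proves part 1.

*Step 3: locations.* The location of a fixed point is extremal by (5). Conversely, let $\mathbf y^k\to\mathbf x$ be as in (2). A subsequence of $(\gamma(y_1^k),\ldots,\gamma(y_n^k))$ converges to some $\mathbf z\in G$. This $\mathbf z$ has location $\mathbf x$ and $R(\mathbf z)=\phi^*$, so $(\phi^*,\mathbf z)$ is a fixed point. This proves part 2, and (3) follows from part 1 and (5). ∎

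### C. Proof of Corollary 2.4

Since $\gamma$ is continuous, $\gamma(\overline K_i)$ is compact and contains $\gamma(K_i)$ as a dense subset. So $G_i=\gamma(\overline K_i)$. Under this identification $R$ is $\Phi$ and $H_\varphi$ is $h_\varphi$, and Theorem 2.3 gives the minimum and the equivalences.

The rest is the standard calculus also used in [SM, Appendix G]. For part 1, restrict $h$ to lines through its interior minimiser $x_i^*$. For part 2, take the right derivative of $t\mapsto h(x_i^*+t(y-x_i^*))$ at its minimiser $t=0$.

For part 3, each $x\in M$ is an interior minimiser, so $\nabla h(x)=0$ and $\nabla^2h(x)\succeq0$. Differentiating $\nabla h=0$ along curves in $M$ gives $T_xM\subseteq\ker\nabla^2h(x)$. In the Morse–Bott case, the Hessian is positive semidefinite and non-degenerate on the normal space, hence positive definite there. The normal component of a kernel vector is again in the kernel, so it vanishes. ∎

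### D. Proof of Corollary 2.5

As in Appendix C, the closure of $\gamma(A_{i\ell})$ is the graph of the continuous extensions. Closure commutes with finite unions, so
$$
G_i=\bigcup_\ell\bigl\{(x,f_{i\ell}(x),g_{i\ell}(x)):x\in\overline A_{i\ell}\bigr\}.\tag{6}
$$
Therefore (4) is (E1)–(E2), and part 1 is Theorem 2.3.

Part 2 uses the Weierstrass theorem: a continuous real function on a compact subset of $\mathbb R^d$ is a uniform limit of polynomials there. If the function is non-negative, adding to each polynomial its uniform error makes it non-negative on that set.

On $\overline A_{i\ell}$, write $f_{i\ell}-\phi^*g_{i\ell}=\mu+w^2$, where $\mu$ is the minimum, $w\geqslant0$ is continuous and $w(x_0)=0$. Choose polynomials $v_m\to g_{i\ell}$ and $w_m\to w$ uniformly, and set
$$
u_m:=\phi^*v_m+\mu+\bigl(w_m-w_m(x_0)\bigr)^2 .
$$
Then $u_m\to f_{i\ell}$ uniformly, and $x_0$ minimises $u_m-\phi^*v_m$. Adding vanishing constants makes $u_m$ and $v_m$ non-negative without moving any minimiser. ∎

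### E. Proof of Corollary 2.6

The first step is the routine quotient estimate, also used in [SM, Appendices I and L]. Both $\inf_{K_j}g_m$ and $\mathbb E_{\mathbb P}[g_m]$, for $\mathbb P\in\mathcal D$, are at least $c-\varepsilon_m>0$. Let $J_m$ be the objective for $(f_m,g_m)$. Since $0\leqslant J\leqslant\|f\|_\infty/c$ on $\mathcal D$,
$$
|J_m(\mathbb P)-J(\mathbb P)|=\frac{\bigl|\mathbb E_{\mathbb P}[f_m-f]-J(\mathbb P)\,\mathbb E_{\mathbb P}[g_m-g]\bigr|}{\mathbb E_{\mathbb P}[g_m]}\leqslant\eta_m .
$$
Taking infima gives $|\phi_m^*-\phi^*|\leqslant\eta_m$.

By (2) for $(f_m,g_m)$, choose $\mathbf y^m\in\prod_iK_i$ within $1/m$ of $\mathbf x^m$ and with $J_m(\mathbb P_{\mathbf y^m})\leqslant\phi_m^*+1/m$. Then
$$
\phi^*\leqslant J(\mathbb P_{\mathbf y^m})\leqslant\phi^*+2\eta_m+1/m .
$$
Convergent subsequences of $\{\mathbf x^m\}$ exist because $K^n$ is compact. Along any of them, $\mathbf y^m$ has the same limit $\mathbf x^*$, which is therefore extremal by (2). Weak convergence of the priors follows from convergence of the tuples. ∎
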